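# Coded Placement for Unknown Demand: When Learning Once Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ servers that each store $d$ content-sized symbols and have $d$ service slots, where $d$ is a constant. Requests for $\alpha n$ contents ($\alpha>1$) follow a Zipf law with exponent $\beta$ and an unknown ranking. For $\beta>1$, Moharir, Ghaderi, Sanghavi and Shakkottai showed that policies which first learn the demand and then fix a replicated placement defer polynomially more requests than a simple adaptive policy. We determine how far this separation extends when the stored symbols may be coded and a request occupies a slot for every symbol it reads. The horizon is at most polynomial in $n$ and, as in their work, each content has at most one copy during learning.

For $\beta>1$ and $d\ge2$ there is a sharp storage threshold $\alpha^*$. Below it, a policy that learns once and then stays static defers $n^{o(1)}$ requests, although replication still defers polynomially many. Above it, on horizons $o(n^{\beta-1})$, even adaptive coded policies cannot improve on the order achieved by their adaptive policy. For $\beta<1$ and a large enough constant $d$, a fixed code defers no request with high probability and needs no learning. For $\beta=1$, every policy that learns once defers $n^{1-o(1)}$ requests, for every code and every constant $d$. Finally, for $\beta>1$, polylogarithmic cost is attainable with some constant $d$ if and only if constant-rate codes with a nearly linear number of disjoint recovery sets exist.

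## I. Introduction

A content delivery system has to decide what its servers store before it knows what users will request. When the catalog grows with the system, a short sample of requests misses many contents that will later be in demand.

Moharir, Ghaderi, Sanghavi and Shakkottai [1] quantified this effect for $n$ servers and Zipf demand with exponent $\beta>1$. Over a horizon $T$, every policy that learns first and then fixes its placement defers
$$\Omega\big(\min\{(nT)^{\beta/(2\beta-1)},\,n\}\big)$$
requests in expectation. Their adaptive policy MYOPIC defers only $O((nT)^{1/\beta})$ with high probability when $T=o(n^{\beta-1})$. They concluded that learning and placement should not be separated. They analyze servers with one content and one slot, and argue that any constant number $d$ of each has the same scaling.

We ask whether this loss comes from separating the two tasks or from the use of replication. With constant storage, a typical unseen content has only a constant number of replicas. A code can give it almost $n$ disjoint sets of servers from which to decode.

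Coding has a price, because one request then occupies several servers. With constant storage, polynomially many disjoint decoding sets force most of these sets to have at least logarithmic size [2]. A system under linear load cannot pay this for every request. The answer therefore depends on how demand is spread across the scales of popularity.

### A. Contributions

**Modeling Contribution.** We add coded storage to the $d$-slot model of [1] and charge for the service capacity that decoding uses. Service remains online and non-preemptive.

**Analytical Contributions.** The lower bound of [1] extends to every constant $d$ for replication, and to all codes when the catalog exceeds the total storage (Theorem 1).

It fails for codes below an explicit storage threshold (Theorem 2), and this threshold is sharp (Theorem 3). For example, take $d=2$, a catalog of $1.2n$ contents, arrival rate $n/2$, $\beta=1.2$ and constant $T$. Learning once costs $\Omega(n^{6/7})$ with replication and $n^{o(1)}$ with coding. The guarantee for MYOPIC is $O(n^{5/6})$.

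We also treat $\beta\le1$, which the lower bound of [1] does not cover (Theorems 4 and 5). The table gives the least expected number of deferred requests among policies that learn once, for constant $T$ and a sufficiently large constant $d$.

| | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Replication | $\Theta(n)$ | $n^{1-o(1)}$ | $\Omega(n^{\beta/(2\beta-1)})$ |
| Coding | $o(1)$ | $n^{1-o(1)}$ | $n^{o(1)}$ |

Thus $\beta=1$ is the only exponent at which learning once has polynomial cost for every constant $d$. Whether the last entry can be made polylogarithmic is equivalent to an open question on local decoding (Theorem 6).

### B. Organization and Basic Notations

Section II defines the model, Section III states the results, and Section IV proves them. Section V discusses related work and Section VI concludes.

Asymptotics are as $n\to\infty$ with $\alpha,\beta,\bar\lambda,d$ fixed, and implied constants may depend on these parameters. Logarithms are natural unless a base is shown, and $x^+=\max\{x,0\}$.

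## II. Setting and Model

### A. Server and Storage Model

There are $n$ servers and $m=\lfloor\alpha n\rfloor$ contents, where $\alpha>1$. Content $c$ is an $L$-bit string $X_c$. A *placement* gives each server $d$ *symbols*, each an $L$-bit function of $(X_1,\dots,X_m)$. It is *uncoded* if every symbol is a content or is blank.

A set of servers, or of symbols, is a *recovery set* for $c$ if the data in it always determine $X_c$. By counting, $j$ servers recover at most $dj$ contents.

We regard contents as long and let the policy choose $L$. The lower bounds hold for every $L$. The constructions for Theorems 2 and 4 work whenever $L$ is a multiple of a certain integer depending on $n$.

### B. Service Model

Each server has $d$ slots. An arriving request is either *deferred* or assigned to a recovery set whose servers all have a free slot. It holds at least one slot on each of these servers for one exponential time of mean 1. Service times are independent and are not known in advance. A request in service cannot be moved.

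In our constructions a request holds one slot for each symbol it reads. The lower bounds hold even if a single slot gives access to all $d$ symbols of a server.

### C. Content Request Model

**Assumption 1.** Requests for the content of rank $i$ form a Poisson process of rate $\lambda_i=\bar\lambda np_i$, independently over $i$. Here $0<\bar\lambda<1$, $\beta>0$, and
$$p_i=i^{-\beta}/Z,\qquad Z=\sum_{j\le m}j^{-\beta}.$$
The content of rank $i$ is $\sigma(i)$, where $\sigma$ is a uniformly random permutation. The policy knows all parameters except $\sigma$.

This assumption is in force throughout. The upper bounds hold for each fixed $\sigma$.

### D. Time Scales and Policies

The system starts idle and runs over $[0,T]$, which is one block of the Block Change Model of [1]. We assume that $1\le T=T(n)\le n^{O(1)}$ and that $T(n)$ has a limit in $[1,\infty]$. The peak offered load per server is
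$$\rho=\bar\lambda\lim_{n\to\infty}\big(1-e^{-T(n)}\big).$$
Let $D$ be the number of requests deferred in $[0,T]$.

Policies may be randomized, and routing may use the whole observed past. The placement that a request finds is chosen before that request is seen. We consider three classes.

- An *adaptive policy* may change the placement at any time, instantly and at no cost. The set held by a request in service must remain a recovery set.
- A *learning-based static policy* starts from an uncoded placement with at most one copy of each content, following [1]. It changes the placement once, at a stopping time $\tau\ge0$. Phase 1 is the period up to $\tau$, and Phase 2 is the rest.
- A *preloaded policy* is defined in the same way, except that its initial placement may be any code.

## III. Main Results and Discussion

### A. Where the Separation Persists

**Theorem 1.** *Suppose that either all placements are uncoded or $\alpha>d$. Then every learning-based static policy has*
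$$\mathbb E D=\begin{cases}\Omega\big(\min\{(nT)^{\beta/(2\beta-1)},n\}\big),&\beta>1,\\ \Omega(n),&\beta<1.\end{cases}$$

For uncoded placements with $d=1$ and $\beta>1$, this is the bound of [1, Theorem 1]. Since $\alpha>1$, codes cannot break that bound when $d=1$. They can when $d=2$.

### B. A Sharp Storage Threshold for $\beta>1$

Define
$$\alpha^*=d-\frac{\rho}{d-1}\qquad(d\ge2),$$
and put $\alpha^*=1$ for $d=1$. Note that $\alpha^*>1$ whenever $d\ge2$.

The policy SPLIT has parameters $s$ and $\rho'\in(\rho,1)$. Let $n_0=\lceil\rho'n/(d-1)\rceil$.

1. Defer the first $s$ requests, and record their empirical frequencies $\hat p_c$.
2. Store a code for the whole catalog, leaving one position empty on each of $n_0$ servers. Fill $\lfloor n_0\hat p_c\rfloor$ of these positions with replicas of $c$, for each $c$.
3. Reserve one slot on every server for the code, and $d-1$ slots for each replica.
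4. Serve each later request from a replica if possible, and otherwise from the code if possible.

The preloaded version installs the code at time 0 and uses it to serve the first $s$ requests too.

**Theorem 2.** *Let $\beta>1$, $d\ge2$ and $\alpha<\alpha^*$. With a suitable code and parameters, SPLIT is a learning-based static policy with*
$$\mathbb E D\le\exp\big(O(\sqrt{\log n\log\log n})\big).$$
*Its preloaded version has $\mathbb E D=n^{-\omega(1)}$.*

**Theorem 3.** *Let $\beta>1$, $\alpha>\alpha^*$ and $T=o(n^{\beta-1})$. Then every adaptive policy, coded or not, has $\mathbb E D=\Omega((nT)^{1/\beta})$.*

The bound in Theorem 3 is the order that MYOPIC attains with high probability. Consider horizons $o(n^{\beta-1})$ and exclude the single point $\alpha=\alpha^*$. The two theorems then show that if any policy has subpolynomial cost, so does one that separates learning from placement.

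### C. Placement without Learning for $\beta<1$

The policy BLIND stores a fixed code at time 0 and divides the slots of each server equally among its symbols. It serves each request from a smallest recovery set whose symbols all have a free slot.

**Theorem 4.** *For $\beta<1$ and $\varepsilon\in(0,1]$ there is $c=c(\beta,\varepsilon)>0$ with the following property. If $(1+\varepsilon)\alpha\le d$ and $\bar\lambda\le cd$, then BLIND with a suitable code has*
$$\mathbb E D\le\exp\big(-\Omega(n^{(1+\beta)/2})\big).$$
*This remains true if the ranking $\sigma$ changes over time in any way that depends only on the past and on independent randomness.*

The hypotheses hold for any $\alpha$ and $\bar\lambda$ once $d$ is a large enough constant. The last sentence covers both models of changing popularity in [1]. The constant $c$ given by the proof is very small, and we make no claim for practical system sizes.

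### D. Limits of Coding

**Theorem 5.** *For every constant $d$, every learning-based static policy, coded or not, satisfies the following.*

*(a) If $\beta=1$, then $\mathbb E D\ge n\exp(-O(\sqrt{\log n}))$.*

*(b) If $\beta>1$, then $\mathbb E D=\Omega((\log n)^{\beta/(\beta-1)})$.*

**Corollary 1.** *Fix $\alpha,\beta,\bar\lambda$ and a constant $T$. Let $D^*$ be the infimum of $\mathbb E D$ over coded learning-based static policies. For every sufficiently large constant $d$,*
$$\lim_{n\to\infty}\frac{\log(1+D^*)}{\log n}=\begin{cases}1,&\beta=1,\\0,&\beta\ne1.\end{cases}$$

This follows from Theorems 2, 4 and 5(a), together with $\mathbb E D\le\bar\lambda nT$.

The reason for the exception is as follows. For $\beta>1$, most requests are for a few contents, which are quickly identified. For $\beta<1$, most requests are for contents of bounded rate, which are cheap to decode. For $\beta=1$, every dyadic range of ranks carries about the same demand. Too much of it lies in contents that are both slow to identify and expensive to decode.

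**Theorem 6.** *Fix $\beta>1$, $\alpha$, $\bar\lambda$ and the horizon $T(n)$. The following are equivalent.*

*(i) For some constant $d$ there are learning-based static policies with $\mathbb E D\le(\log n)^{O(1)}$.*

*(ii) There is a constant $C$ such that, for all large $k$, some code over an alphabet $\{0,1\}^L$ has $k$ message symbols, length at most $Ck$, and at least $k/(\log k)^C$ disjoint recovery sets for each message symbol.*

Statement (ii) is the erasure form of the question whether constant-rate locally decodable codes can have polylogarithmic query complexity. To our knowledge it is open. The best published query complexity we know at constant rate is $\exp(O(\sqrt{\log k\log\log k}))$ [4].

## IV. Proofs of Main Results

We will use one estimate on the Zipf law several times. Let $s\ge Z$ and $k=\lceil(8s/Z)^{1/\beta}\rceil$, and suppose $2k\le m$. Then
$$4^{-\beta}\,\frac{\bar\lambda n}{8s}\le\lambda_i\le\frac{\bar\lambda n}{8s}\qquad(k<i\le2k).\tag{1}$$
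These ranks have total rate $\Omega(nk/s)$. For $\beta>1$ we have $Z=\Theta(1)$, so this rate is $\Omega(ns^{1/\beta-1})$.

### A. Proof of Theorem 1

The outline follows [1]. For a number $s\le\bar\lambda n/2$, put $t_0=s/(\bar\lambda n)\le1/2$.

1. If Phase 1 is likely to last beyond $t_0$, it defers many requests (Lemma 1).
2. Otherwise the final placement is chosen without knowing which unseen contents are popular (Lemma 2), and Phase 2 defers many requests (Lemma 3).

**Lemma 1.** *Let $\mu$ be the sum of $sp_i$ over the ranks with $sp_i\ge64d$. If a learning-based static policy has $\mathbb P(\tau>t_0)\ge1/2$, then $\mathbb E D\ge\mu/4$.*

*Proof.* Assume $\mu>0$, so that $\mu\ge64$. The number $N$ of requests for these ranks in $[0,t_0]$ is Poisson with mean $\mu$. Hence
$$\mathbb E[N\mathbf 1_{\tau>t_0}]\ge\mu/2-\sqrt\mu\ge3\mu/8.$$

In Phase 1, at most $d$ requests for any one content are in service. Up to time $\min\{\tau,t_0\}$, at most $dt_0$ of them complete in expectation, and at most $d$ remain. So at most $2d$ are accepted in expectation. There are at most $\mu/(64d)$ ranks under consideration, which gives $\mathbb E D\ge3\mu/8-\mu/32$. ∎

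**Lemma 2.** *Fix a time $t$ and $\gamma\in(0,1]$. Let the event $A$ and the set of contents $G$ be determined by the policy's history up to $t$. Suppose that $\mathbb P(A)\ge1/2$, that $|G|\ge\gamma m$ on $A$, and that the expected number of distinct contents requested by time $t$ is at most $\gamma m/16$. Then every rank $i$ with $\lambda_it\le1/8$ satisfies*
$$\mathbb P(A,\ \sigma(i)\in G)\ge\gamma/8.$$

*Proof.* Let $A'$ be the event that $A$ holds, rank $i$ has not been requested, and at most $\gamma m/2$ distinct contents have been requested. By Markov's inequality, $\mathbb P(A')\ge1/2-1/8-1/8=1/4$.

Condition on the history and on the ranks of the requested contents. These data determine $A'$. The total arrival rate does not depend on $\sigma$, so the likelihood of the history depends on $\sigma$ only through those ranks. On $A'$, the content $\sigma(i)$ is therefore uniform among the unrequested contents. At least $\gamma m/2$ of these lie in $G$. ∎

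Call a content *$(K,r)$-limited* in a placement if at most $K$ requests for it can simultaneously hold recovery sets of at most $r$ servers. We allow $r=\infty$.

**Lemma 3.** *Let $s\le\gamma m/16$ and $\mathbb P(\tau\le t_0)\ge1/2$. Suppose that every final placement the policy may choose has at least $\gamma m$ contents that are $(K,r)$-limited. Then, whatever the initial placement,*
$$\mathbb E D\ge\frac T2\Big(\frac{\gamma\Lambda}{16}-\frac{3dn}{r}\Big),\qquad \Lambda=\sum_{i:\ 6K\le\lambda_i\le\bar\lambda n/(8s)}\lambda_i .$$

*Proof.* Let $T'=T-t_0$, so that $T'\ge T/2\ge1/2$. Consider a class of requests accepted in $(t_0,T]$, with membership decided on acceptance, of which at most $M$ are ever in service together. They complete at rate at most $M$, and at most $M$ remain at time $T$. Given $\sigma$ and the history up to $t_0$, the expected size of the class is thus at most
$$M(T'+1)\le3T'M.\tag{2}$$

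Let $G$ be the set of limited contents in the final placement. For a rank $i$ counted in $\Lambda$, let $A_i=\{\tau\le t_0,\ \sigma(i)\in G\}$. Lemma 2 gives $\mathbb P(A_i)\ge\gamma/8$.

Given $A_i$, rank $i$ has $T'\lambda_i$ arrivals after $t_0$ in expectation. By (2), at most $3T'K\le T'\lambda_i/2$ of them, in expectation, are accepted on sets of size at most $r$. Summing over $i$, at least $T'\gamma\Lambda/16$ requests in expectation are either deferred or accepted on larger sets.

At most $dn/r$ requests can hold larger sets at one time. By (2), at most $3T'dn/r$ are accepted in this way in expectation. ∎

*Proof of Theorem 1.* In an uncoded placement, at least $m/2$ contents have at most $2d$ copies, and these are $(2d^2,\infty)$-limited. If $\alpha>d$, then in any placement at least $m-dn$ contents have no recovery set, and these are $(0,\infty)$-limited. In both cases we may use Lemma 3 with constants $\gamma,K$ and $r=\infty$. Let $c>0$ be a small enough constant.

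For $\beta>1$, take $s=c\min\{(nT)^{\beta/(2\beta-1)},n\}$. If $\mathbb P(\tau>t_0)\ge1/2$, Lemma 1 gives $\mathbb E D\ge sp_1/4=\Omega(s)$. Otherwise Lemma 3 applies, and the ranks in (1) are all counted in $\Lambda$. So $\mathbb E D=\Omega(nTs^{1/\beta-1})$. This is $\Omega(s)$ because $s^{2-1/\beta}\le nT$.

For $\beta<1$, take $s=cn$. Here $Z=\Theta(n^{1-\beta})$, so $\Omega(n)$ ranks have $sp_i\ge64d$, and $\mu=\Omega(n)$. In (1) we have $k=\Theta(c^{1/\beta}n)$, so $2k\le m$ and $\Lambda=\Omega(n)$. Whichever of Lemmas 1 and 3 applies gives $\mathbb E D=\Omega(n)$. ∎

### B. Proof of Theorem 2

The proof has two steps.

1. A code of rate close to 1 gives each content $n^{1-o(1)}$ small disjoint recovery sets (Lemma 4).
2. After $n^{o(1)}$ samples, the replicas absorb so much demand that the code can serve the rest (Lemma 5).

Lemma 4 is a known property of the multiplicity codes of Kopparty, Saraf and Yekhanin [3]; see also [4], [5]. We include a proof because we need uniform parameters at every length. A code is *systematic* if the message symbols are among its coordinates.

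**Lemma 4.** *Let $k\ge1$ and $u\ge2$ be integers, let $\varepsilon\in(0,1]$, and put*
$$\ell=k^{1/u}(16u^2/\varepsilon)^{3u}.$$
*There is a systematic code with $k$ message symbols and length at most $(1+\varepsilon)k$ in which each message symbol has at least $k/\ell$ disjoint recovery sets of size at most $\ell$.*

*Proof.* Let $h$ be the power of 2 in $[8u^2/\varepsilon,16u^2/\varepsilon)$. If $k<h^{3u}$, then $k\le\ell$ and the identity code works. Otherwise let $w=\binom{h+u-1}{u}\le h^u$. Let $q$ be the largest power of 2 with $N:=q^uw\le\varepsilon k/2$. Then $h\le q\le k^{1/u}$ and $N>\varepsilon k/2^{u+1}$.

*The code.* Let $P$ range over the polynomials over $\mathbb F_q$ in $u$ variables of degree less than $h(q-1)$. Write $P^{(e)}(a)$ for the coefficient of $x^e$ in $P(a+x)$. Encode $P$ by the $N$ values $P^{(e)}(a)$ with $a\in\mathbb F_q^u$ and $|e|<h$.

The multiplicities of the zeros of a nonzero $P$ in $\mathbb F_q^u$ sum to at most $q^{u-1}\deg P$ [6]. This is less than $hq^u$, so the encoding is injective. Its dimension $k'$ satisfies
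$$\frac{k'}N=\prod_{j=0}^{u-1}\frac{h(q-1)+j}{q(h+j)}\ge1-\frac uq-\frac{u^2}h\ge1-\frac\varepsilon4 .$$

*Recovery sets.* Fix $a$ and a direction $y=(1,y')$. The polynomial $\varphi(z)=P(a+zy)$ has degree less than $h(q-1)$. The coordinates at the points $a+zy$ with $z\ne0$ give its first $h$ Taylor coefficients at $q-1$ points. They therefore determine $\varphi$.

For $j<h$, the coefficient of $z^j$ in $\varphi$ is $\sum_{|e|=j}P^{(e)}(a)y^e$. This is a polynomial in $y'$ of degree less than $h$, whose coefficients are the values $P^{(e)}(a)$ with $|e|=j$. It is determined by its values on any grid $A_2\times\dots\times A_u$ with all $|A_i|=h$.

Partitioning $\mathbb F_q$ into sets of size $h$ gives $(q/h)^{u-1}$ disjoint grids. Lines through $a$ with different $y'$ meet only at $a$. Hence every coordinate has
$$(q/h)^{u-1}\ge\frac{N}{qh^{2u-1}}\ge\frac{k}{qh^{3u}}\ge\frac k\ell$$
disjoint recovery sets, each of size $h^{u-1}(q-1)w\le\ell$.

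*Length.* Choose an information set to make the code systematic. Use $\lceil k/k'\rceil$ separate copies, setting surplus message symbols to zero. The length is at most $k/(1-\varepsilon/4)+\varepsilon k/2\le(1+\varepsilon)k$. To encode $L$-bit symbols, view them as vectors over $\mathbb F_q$ and encode each component. ∎

**Lemma 5.** *Let $\beta>1$, $d\ge2$ and $\zeta=\min\{1/4,(\beta-1)/2\}$. Suppose the code in SPLIT gives each content at least $n/\ell$ disjoint recovery sets of at most $\ell$ servers, each reading one symbol per server, where $1\le\ell=n^{o(1)}$. Take $s=\lceil(\ell\log n)^{3/\zeta}\rceil$. Then $\mathbb E D\le s+n^{-\omega(1)}$, and the preloaded version has $\mathbb E D=n^{-\omega(1)}$.*

*Proof.* Suppose fewer than $n/\ell^2$ requests are being served by the code. They hold the code slots of fewer than $n/\ell$ servers, so every content has a free recovery set. We show that this holds throughout $[0,T]$ with probability $1-n^{-\omega(1)}$.

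*Estimation error.* Fix $\sigma$, and let $\pi_c$ be the request probability of content $c$. Put $\Delta=\sum_c(\pi_c-\hat p_c)^+$. With $k=\lceil\sqrt s\rceil$,
$$\mathbb E\Delta\le\sum_{i\le k}\sqrt{p_i/s}+\sum_{i>k}p_i\le\sqrt{k/s}+O(k^{1-\beta})=O(s^{-\zeta}).$$
Changing one sample changes $\Delta$ by at most $1/s$. By the bounded differences inequality, $\Delta\le\mathbb E\Delta+s^{-1/4}$ except with probability $e^{-2\sqrt s}=n^{-\omega(1)}$.

*Occupancy.* Make each content seen in Phase 1 a group, and put all other contents in one further group. Let $\pi_j$ and $\hat p_j$ be the true and empirical masses of group $j$. The group has $K_j\ge\rho'n\hat p_j-d$ replica slots.

Attach a service time to every request. Let $Q_j(t)$ count the Phase 2 requests of group $j$ that would be in service at time $t$ if none were deferred. Given Phase 1, $Q_j(t)$ is Poisson with mean at most $\rho'n\pi_j$. By the Chernoff bound, it exceeds $\rho'n\pi_j+n^{2/3}-1$ with probability $e^{-\Omega(n^{1/3})}$.

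Poisson arrivals are independent of the past. So the expected number of arrivals that find their group above this level is at most $nTe^{-\Omega(n^{1/3})}$. Since $Q_j$ increases only at arrivals, with probability $1-n^{-\omega(1)}$ we have
$$Q_j(t)\le\rho'n\pi_j+n^{2/3}\quad\text{for all $j$ and all $t\le T$}.$$

*Overflow.* The number of Phase 2 requests of group $j$ served by the code increases only when all $K_j$ replica slots are busy. It is therefore never more than $(\max_tQ_j(t)-K_j)^+$. Add at most $s$ requests from Phase 1. On the two events above, the number of requests being served by the code is always at most
$$n\Delta+(s+1)(n^{2/3}+d)+s=O\big(n/(\ell\log n)^3\big)+n^{2/3+o(1)}<n/\ell^2 .$$

The total number of arrivals has second moment $n^{O(1)}$. By Cauchy–Schwarz, the exceptional event contributes $n^{-\omega(1)}$ to $\mathbb E D$. ∎

*Proof of Theorem 2.* Choose $\rho'\in(\rho,1)$ and $\varepsilon\in(0,1]$ with
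$$(1+\varepsilon)\alpha<d-\rho'/(d-1).$$
Arrange the positions available to the code in $d$ layers, each with at most one position per server. There are $d-1$ layers of length $n$ and one of length $n-n_0=\Theta(n)$. Their total length is $(1+\varepsilon)m+\Omega(n)$.

Divide the catalog among the layers in proportion to their lengths. Encode each part within its layer by Lemma 4, with $u=\lceil\sqrt{\log n/\log\log n}\,\rceil$. Each part has $\Theta(n)$ contents, so Lemma 5 applies with $\ell=\exp(O(\sqrt{\log n\log\log n}))$. ∎

### C. Proof of Theorem 3

We first show that serving the most popular contents uses up storage under every code. A constant fraction of the catalog is then unavailable, and Lemma 2 applies. Call a server *open* if it has a free slot.

**Lemma 6.** *Let $d\ge2$. Suppose that $M$ requests for contents in a set $S$ are in service. Then the open servers recover at most $dn-M/(d-1)+|S|$ contents.*

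*Proof.* Let the contents be independent and uniform, and measure entropy in units of $L$ bits. Write $Y_R$ for the data on a set $R$ of servers. Let $U$ be the set of open servers, and put $y=n-|U|$.

At least $M-dy$ of the $M$ requests hold sets $R\subseteq U$. Each such set determines a content in $S$, so
$$H(Y_R\mid X_S)=H(Y_R)-I(Y_R;X_S)\le d|R|-1.$$
Counted with multiplicity, these sets cover each open server at most $d-1$ times. Add singletons until each open server is covered exactly $d-1$ times.

For such a cover, Shearer's inequality [7] states that $(d-1)H(Y_U\mid X_S)\le\sum_RH(Y_R\mid X_S)$. Hence
$$H(Y_U\mid X_S)\le d(n-y)-\frac{M-dy}{d-1}\le dn-\frac M{d-1}.$$
The left side bounds the number of contents outside $S$ that $U$ recovers. ∎

*Proof of Theorem 3.* We may assume $\mathbb E D\le(nT)^{1/\beta}$, which is $o(n)$. Let $G_t$ be the set of contents that the open servers do not recover just before time $t$. We claim that there are constants $\gamma,\theta>0$ such that
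$$\mathbb P(|G_t|\ge\gamma m)\ge1/2\quad\text{for all }t\in[(1-\theta)T,T].\tag{3}$$

For $d=1$ this is immediate from $|G_t|\ge m-n$. For $d\ge2$, choose $0<\rho_1<\rho_2<\rho$ with $d-\rho_1/(d-1)<\alpha$. Since $\beta>1$, there are constants $k$ and $\theta$ such that, for large $n$,
$$\bar\lambda(p_1+\dots+p_k)\big(1-e^{-(1-\theta)T}\big)\ge\rho_2.$$

If nothing were deferred, the number of requests for the top $k$ ranks in service at time $t$ would be Poisson with mean at least $\rho_2n$. The actual number is smaller by at most $D$. It is therefore at least $\rho_1n$ with probability $1-o(1)$, uniformly in $t$. Lemma 6 now gives (3).

The expected number of distinct contents requested by time $T$ is at most $\sum_i\min\{1,\lambda_iT\}=O((nT)^{1/\beta})=o(n)$. A request arriving at time $t$ for a content in $G_t$ must be deferred. By (3) and Lemma 2,
$$\mathbb E D\ge\int_{(1-\theta)T}^T\sum_i\lambda_i\,\mathbb P(\sigma(i)\in G_t)\,dt\ge\frac{\gamma\theta T}8\sum_{i:\ \lambda_i\le1/(8T)}\lambda_i .$$
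By (1) with $s=\bar\lambda nT$, this is $\Omega((nT)^{1/\beta})$. ∎

### D. Proof of Theorem 4

We regard a symbol as erased when all its slots are busy. There are three steps.

1. One level of coding reduces a fraction $f$ of erasures to $f^{3/2}$, with little redundancy and few reads (Lemma 7).
2. In a cascade of levels, few contents are expensive to decode, whichever symbols are erased (Lemma 8).
3. For $\beta<1$, the mean number of slots needed by a new request is then bounded, and a drift argument applies.

**Lemma 7.** *For $\xi\in(0,1/8]$ there is $\kappa>0$ such that the following holds for all small enough $f>0$ and all $k\ge1$. There is a systematic code with $k$ message symbols and length at most $(1+f^\kappa)k$ in which, after any $fk$ or fewer erasures, all but at most $f^{3/2}k$ message symbols have an unerased recovery set of size at most $f^{-\xi}$.*

*Proof.* Partition the message positions into $B=\max\{1,\lfloor f^2k\rfloor\}$ nearly equal blocks. Each has size at most $3f^{-2}$. We need a second such partition with the following property:

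(∗) If $U$ and $V$ are unions of blocks of the first and second partitions, respectively, and $|U|,|V|\le f^{1-\xi}k$, then $|U\cap V|\le f^{3/2}k$.

If $B=1$, such sets are empty. Otherwise apply a uniformly random permutation to the first partition. For a fixed choice of blocks, $|U\cap V|$ is hypergeometric with mean at most $f^{7/4}k$. The Chernoff bound holds for hypergeometric variables [8], so with $z=f^{3/2}k$,
$$\mathbb P(|U\cap V|\ge z)\le(ef^{1/4})^z\le2^{-z}.$$
There are at most $4^B\le2^{2f^2k}<2^z$ choices of blocks. Hence some permutation satisfies (∗).

Put $u=\lceil6/\xi\rceil$ and $\kappa=\xi/(9u)$. For each block of each partition, append the parity symbols of Lemma 4 with $\varepsilon=f^\kappa/2$. This adds at most $f^\kappa k$ symbols. In every block, $\ell=O(f^{-2/u-3u\kappa})=O(f^{-2\xi/3})$, which is at most $f^{-\xi}$ for small $f$.

Call a block of size $k_0$ *damaged* if at least $f^\xi k_0$ of its message and parity symbols are erased. A message symbol in an undamaged block has more disjoint recovery sets than the block has erasures, so one of them is unerased.

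In each partition, the damaged blocks contain at most $f^{1-\xi}k$ message symbols. By (∗), at most $f^{3/2}k$ message symbols lie in two damaged blocks. ∎

**Lemma 8.** *For $\eta\in(0,1/2]$ and $\varepsilon\in(0,1]$ there is $\delta>0$ such that, for every $m$, some code for $m$ contents has length at most $(1+\varepsilon)m$ and the following property. After any $\delta m$ or fewer erasures, and for each $1\le i\le m$, fewer than $i$ contents lack an unerased recovery set of size at most $(m/i)^\eta$.*

*Proof.* Put $\xi=\eta/4$ and $f_j=\delta^{(4/3)^j}$. Choose $\delta$ so small that Lemma 7 applies to all $f\le\delta$, that $2\delta^{1/6}\le1$, and that $\prod_{j\ge0}(1+f_j^\kappa)\le1+\varepsilon$.

Let $J$ be the least index with $f_Jm<1$, and let $x^{(J)}$ be the catalog. For $j=J-1,\dots,0$, let $x^{(j)}$ be the encoding of $x^{(j+1)}$ by Lemma 7 with $f=f_j$. Every $x^{(j)}$ contains the catalog and has length between $m$ and $(1+\varepsilon)m\le2m$. The stored word is $x^{(0)}$.

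Let $E_0$ be the erased set. Inductively, let $E_{j+1}$ be the set of coordinates of $x^{(j+1)}$ that cannot be recovered from at most $f_j^{-\xi}$ coordinates of $x^{(j)}$ outside $E_j$. If $|E_j|\le f_jm$, then Lemma 7 gives
$$|E_{j+1}|\le2f_j^{3/2}m\le f_{j+1}m.$$
So $|E_j|\le f_jm$ for all $j\le J$. Composing recovery sets, each coordinate of $x^{(j)}$ outside $E_j$ is determined by at most $\prod_{l<j}f_l^{-\xi}\le f_j^{-3\xi}$ unerased stored symbols.

Given $i$, take the least $j$ with $f_jm<i$. Fewer than $i$ contents lie in $E_j$. If $j=0$, each other content needs one read. If $j\ge1$, then $f_{j-1}\ge i/m$, and each needs at most $f_j^{-3\xi}=f_{j-1}^{-\eta}\le(m/i)^\eta$ reads. ∎

*Proof of Theorem 4.* Use Lemma 8 with $\eta=(1-\beta)/2$, and set $c=\delta\eta/48$. Store at most $d'=\lceil(1+\varepsilon)\alpha\rceil$ symbols per server. Note that $d'\le d$ and $d'<3\alpha$. Give each symbol $g=\lfloor d/d'\rfloor\ge d/(2d')$ slots.

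Let $W$ be the number of busy slots. Put $x=g\delta m$ and $a=\bar\lambda n/\eta$. For large $n$ we have $x\ge\delta dn/6\ge8a$.

While $W\le x$, at most $\delta m$ symbols are erased. By Lemma 8, every content can then be served, and the $i$-th most expensive content needs at most $(m/i)^\eta$ slots. By the rearrangement inequality, whatever the current ranking, a new request needs on average at most
$$\sum_{i\le m}p_i(m/i)^\eta=\frac{m^\eta}{Z}\sum_{i\le m}i^{\eta-1}\le\frac1\eta$$
slots. Here we used $Z\ge m^{1-\beta}=m^{2\eta}$.

Let $z=m^{-\eta}$, and stop the process when $W$ first exceeds $x$. Until then, each request holds at most $1/z$ slots. For $v\in[0,1]$ we have $e^v-1\le2v$ and $1-e^{-v}\ge v/2$. Apply these to arrivals and departures, respectively. The drift of $e^{zW}$ is at most
$$ze^{zW}(2a-W/2)\le2za\,e^{4za}.$$
The last inequality holds because the left side is nonpositive for $W\ge4a$.

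By Dynkin's formula and Markov's inequality,
$$\mathbb P\Big(\max_{t\le T}W(t)>x\Big)\le(1+2zaT)\,e^{4za-zx}\le(1+2zaT)\,e^{-zx/2}.$$
Outside this event no request is deferred. Since $zx=\Omega(n^{(1+\beta)/2})$ and $T\le n^{O(1)}$, Cauchy–Schwarz gives the bound on $\mathbb E D$. The drift bound holds for every current ranking, so the argument also covers changing rankings. ∎

### E. Proof of Theorem 5

We combine Lemma 3 with the random sampling argument of Katz and Trevisan [2]. Put $b=8d^2$.

**Lemma 9.** *For every placement and every integer $r\ge1$, at least $m/2$ contents are $(b^r,r)$-limited.*

*Proof.* Keep each server independently with probability $1/(4d)$. The kept servers recover at most $n/4$ contents in expectation. A content with $(4d)^r$ disjoint recovery sets of size at most $r$ is recovered with probability at least $1-1/e>1/2$. So there are at most $n/2\le m/2$ such contents.

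For any other content, take a maximal disjoint family of recovery sets of size at most $r$. Its union has at most $r(4d)^r$ servers and meets every recovery set of size at most $r$. These servers have at most $dr(4d)^r\le b^r$ slots. ∎

*Proof of Theorem 5.* We use Lemma 3 with $\gamma=1/2$ and $K=b^r$.

(a) Take $r=\lceil\sqrt{\log n}\,\rceil$ and $s=ne^{-Cr}$, where $C$ is a constant with $\bar\lambda(C-\log b)>96d$. Here $Z=(1+o(1))\log n$.

If $\mathbb P(\tau>t_0)\ge1/2$, Lemma 1 gives $\mathbb E D\ge s/(4Z)=n\exp(-O(\sqrt{\log n}))$.

Otherwise Lemma 3 applies. The ranks counted in $\Lambda$ are those with
$$8s/Z\le i\le\bar\lambda n/(6b^rZ).$$
Both endpoints tend to infinity and are below $m$. Therefore
$$\Lambda=\frac{\bar\lambda n}Z\big((C-\log b)r-O(1)\big)=(1+o(1))\,\bar\lambda(C-\log b)\frac nr .$$
By the choice of $C$, we have $\Lambda/32-3dn/r=\Omega(n/r)$. Hence $\mathbb E D=\Omega(nT/\sqrt{\log n})$.

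(b) Take $r=\lfloor\frac12\log_bn\rfloor$ and $s=c(\log n)^{\beta/(\beta-1)}$, where $c>0$ is a small constant. If $\mathbb P(\tau>t_0)\ge1/2$, Lemma 1 gives $\mathbb E D=\Omega(s)$.

Otherwise, since $K\le\sqrt n$, the ranks in (1) are counted in $\Lambda$. So $\Lambda=\Omega(c^{1/\beta-1}n/\log n)$, with an implied constant independent of $c$. For small enough $c$, Lemma 3 gives $\mathbb E D=\Omega(nT/\log n)$. ∎

### F. Proof of Theorem 6

*(ii) implies (i).* Take $k=\lfloor n/C\rfloor$, so that the code has length at most $n$. At least half of the disjoint recovery sets of each message symbol have size at most $2C(\log k)^C$.

Divide the catalog into at most $\lceil2C\alpha\rceil$ parts of size at most $k$. Encode each part in its own layer, with at most one symbol per server. With $d=\lceil2C\alpha\rceil+1$, one position on every server is left for replicas. Lemma 5 applies with $\ell=(\log n)^{O(1)}$.

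*(i) implies (ii).* Choose $s=(\log n)^{C'}$, with $C'>0$ so large that $\mathbb E D=o(s)$. By Lemma 1, $\mathbb P(\tau\le t_0)\ge1/2$ for large $n$.

Call a content *poor* if it has fewer than $n/s^3$ disjoint recovery sets. By the maximal-family argument of Lemma 9, at most $ds^{3/2}\cdot n/s^3$ requests for a poor content can simultaneously hold sets of size at most $s^{3/2}$. At most $dn/s^{3/2}$ can hold larger sets. So a poor content is $(K,\infty)$-limited with $K=2dn/s^{3/2}=o(n/s)$.

If every placement had at least $m/2$ poor contents, Lemma 3 and (1) would give $\mathbb E D=\Omega(ns^{1/\beta-1})$. This contradicts (i). Hence some placement has more than $m/2\ge n/2$ contents that are not poor.

Take $n=2k$, keep $k$ of these contents, and set all other contents to zero. The $2dk$ stored symbols form a code as in (ii). ∎

## V. Related Work

The closest work is [1]. It supplies the model, the class of learning-based static policies, and the two-phase argument that Theorem 1 extends. Replication in loss networks of this kind is studied in [9]–[11]. Moharir and Karamchandani [12] prove converses that also cover coded placement, for known Zipf popularities. Learning with a single cache is analyzed in [13], and with restricted update times in [14]. In those single-cache models one stored copy serves all requests for a content, so the service limit behind our results does not arise.

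Batch codes [15] introduced coding for simultaneous reads and related it to local decoding. Asynchronous batch codes [16] allow requests to finish at different times, and codes with availability [17] provide parallel access to popular data. These guarantees concern worst-case requests. Aktaş et al. [18] study load balancing with replicas and XORs for a demand vector drawn uniformly from a simplex. Replicating popular data and coding the rest is also established practice [19]. We know of no earlier result that gives the threshold $\alpha^*$, singles out $\beta=1$, or ties the cost of learning a placement to local decoding.

The coding tools come from earlier work. Lemma 4 uses multiplicity codes [3], in the parameter range of [4], with disjoint recovery sets as in [5]. Lemma 9 is the argument of [2]. Lemma 7 is a Tanner construction [20], and its use of expansion with local codes is close to the Alon–Luby amplification in [4]. Lemma 8 draws on cascaded erasure codes [21], hierarchical locality [22], and the nesting of codes with summable redundancy [23].

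## VI. Conclusions

For $\beta>1$, the penalty for separating learning from placement holds for replication at every constant server size. With coding it becomes subpolynomial below the threshold $\alpha^*$. With enough constant storage and service capacity, and one copy per content during learning, $\beta=1$ is the only Zipf exponent at which learning once has polynomial cost.

Three questions remain. We have not treated $\alpha=\alpha^*$, or found the exact cost of learning once when $\alpha^*<\alpha\le d$. For $\beta<1$ we do not know the largest load that a fixed code can carry. Finally, Theorem 5(a) uses the uncoded initial placement. For preloaded policies its proof shows only that, for a suitable constant $C$, ending Phase 1 by time $\exp(-C\sqrt{\log n})$ with probability at least $1/2$ costs $\Omega(nT/\sqrt{\log n})$.
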